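\documentclass[aps,pre,onecolumn,amsmath,amssymb,10pt,a4paper,nofootinbib]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\qedbox}{\hfill$\square$\medskip}

\begin{document}

\title{Long-run cooperation among all strategies of the finitely repeated prisoner's dilemma, in two regimes of experience-weighted learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In every Nash equilibrium of the finitely repeated prisoner's dilemma both players defect throughout. Models in which cooperation is learnt usually confine the players to a few strategies. We admit all strategies of the $m$-round game, and let two players choose among them by on-line experience-weighted attraction learning, with a weight $\delta<1$ on foregone payoffs. We determine the long-run outcome in the limit of strong selection, in two regimes. In the first, the memory-loss rate is any positive rate outside one exceptional sequence, and all payoffs contain a sufficiently large common background. In the second, only the last match is remembered and payoffs need only be non-negative. In both regimes we prove that, from any initial condition, the players come to cooperate in all but $K/(1-\delta)$ rounds, where $K$ depends only on the payoff differences and not on $m$. Below an explicit critical length they defect in every round. If defection gains at least as much against a cooperator as against a defector, this length is sharp up to an additive constant. The randomness of learning is essential, since deterministic learning with the same parameters can defect forever.
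\end{abstract}

\maketitle

\section{Introduction}

The finitely repeated prisoner's dilemma has troubled the theory of games since its early years \cite{luce}. However many rounds are played, all Nash equilibria lead to defection in each of them. Human subjects often cooperate for most of the game \cite{selten,embrey}. The classical explanations change the premises, by allowing doubt about the opponent's motives \cite{kreps}, approximate optimisation \cite{radner} or bounds on complexity \cite{neyman}. They are static, and do not say whether players who adapt to experience will find their way to cooperation.

Dynamical approaches address this question, but they must cope with a number of strategies that is doubly exponential in the length of the game. The usual remedy is to keep only a few. Imhof, Fudenberg and Nowak \cite{imhof} kept always defect (ALLD), always cooperate and tit-for-tat, and found that noise in a finite population can favour reciprocity. Galla \cite{galla} found a similar effect for two individuals who learn among the same three strategies. The noise then comes from the players' own random choices. The learning rule of \cite{galla} is a case of experience-weighted attraction (EWA), a standard model of behavioural game theory \cite{camerer,ho}. EWA has a parameter $\delta$, the weight given to payoffs that a player could have earned but did not. The main text of \cite{galla} takes $\delta=1$. The case $\delta<1$ is simulated there, and its analysis is left open.

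Other work on EWA and related rules also uses small strategy sets. It includes the analysis of $2\times2$ games \cite{pangallo,dolgopolov}, simulations with small automata \cite{hanaki,ioannou}, and learning among strategies that react to the previous round \cite{barfuss,meylahn,wolfe}. Efficient outcomes are known to be selected by rules based on aspirations or moods \cite{karandikar,pradelski,marden}, and in infinitely repeated games by the rules of Norman \cite{norman} and Jindani \cite{jindani}. These rules have ingredients that EWA lacks. The mechanisms closest to ours are those of Chasparis \cite{chasparis} and of Bilancini and Boncinelli \cite{bilancini}. In their models high payoffs make behaviour more persistent, and this can select payoff-dominant equilibria of coordination games.

We ask what EWA learners do in the long run when no strategy of the repeated game is excluded. We take $\delta<1$, updates after every match, and the limit of strong selection. We treat two regimes: a large background payoff with almost any memory-loss rate, and complete memory loss with arbitrary non-negative payoffs.

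Our first result is that in these regimes the number of rounds without mutual cooperation is bounded independently of the length of the game. Learning thus selects an outcome far from every equilibrium, and it does so from every initial condition. Our second result is a formula for a critical length below which the players always defect. For a class of payoffs which contains those of \cite{galla,imhof} and all donation games, the formula is sharp up to an additive constant, and we determine the play above the threshold to within a bounded number of rounds. To our knowledge these are the first results on the long-run outcome of EWA learning over the full strategy space of this game.

\section{Model}

In each round Alice and Bob cooperate ($C$) or defect ($D$). Mutual cooperation pays $R$ to each, and mutual defection pays $P$. A defector who meets a cooperator receives $T$ and the cooperator receives $S$. We then say that the first {\em exploits} the second. Throughout we assume
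\be
T>R>P>S\ge 0,\qquad 2R>T+S,
\ee
and we write $\Delta=T-S$.

A {\em match} consists of $m$ rounds. A {\em strategy} assigns $C$ or $D$ to every history of fewer than $m$ rounds. All strategies are available, and none carries a complexity cost. We write $U(s,s')$ for the total payoff of $s$ against $s'$. A pair of strategies is a {\em profile}, and the sequence of $m$ outcomes it produces is its {\em path}.

The two players meet in matches $t=1,2,\dots$, using strategies $s_A(t)$ and $s_B(t)$. Alice holds an attraction $Q_s(t)$ for each strategy $s$, and chooses $s$ with probability
\be\label{eq:logit}
x_s(t)=\frac{e^{\beta Q_s(t)}}{\sum_r e^{\beta Q_r(t)}} .
\ee
After the match she sets
\be\label{eq:ewa}
Q_s(t+1)=(1-\lambda)Q_s(t)+\Big[\delta+(1-\delta)\,\mathbf 1\{s=s_A(t)\}\Big]\frac{U(s,s_B(t))}{m}.
\ee
Bob does the same, and given the attractions the two choices are independent. Here $\beta$ is the intensity of selection, $\lambda\in(0,1]$ is the memory-loss rate, and $\delta\in[0,1)$.

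This is the on-line EWA rule in the appendix of \cite{galla}, with the experience weight at its stationary value and absorbed into $\beta$. For $\delta>0$ it presumes that the opponent's strategy is revealed after each match. For $\delta=0$ a player needs to know only her own choice and her own payoff.

Put $\phi=1-\lambda$, and let $n\ge1$ be the least integer with $\phi^n<1/2$. Thus the last $n$ matches outweigh all earlier ones. With the convention $\phi^0=1$ define
\be
\gamma=\min\{\lambda^2,\;2\phi^{n-1}-1,\;1-2\phi^n\}.
\ee
This number is positive unless $\lambda=1-2^{-1/k}$ for a positive integer $k$. Our two regimes are as follows.
\begin{itemize}
\item[] {\bf Regime I} (large background payoff): $\gamma>0$ and $(1-\delta)S\ge(2n+1)\Delta/\gamma$.
\item[] {\bf Regime II} (complete memory loss): $\lambda=1$.
\end{itemize}
For any $\delta<1$ and any non-exceptional $\lambda$, every prisoner's dilemma enters regime I when a large enough constant is added to its payoffs. This constant does not depend on $m$. It leaves the game strategically unchanged, but it makes a strategy that is being played more persistent. Regime II needs no such constant.

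The long-run frequency of a profile $z$ is at most
\be
\nu_\beta(z)=\sup\;\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\Pr(z\text{ is played in match }\tau),
\ee
where the supremum is over the initial attractions of both players. In the spirit of \cite{kmr,young} we call $z$ {\em stable} if $\limsup_{\beta\to\infty}\nu_\beta(z)>0$, with all other parameters fixed. There are finitely many profiles. Hence, as $\beta\to\infty$, the expected long-run fraction of matches in which a stable profile is played tends to one, uniformly in the initial condition.

\section{Results and Discussion}

We begin with long games. All proofs are in the appendix.

\begin{theorem}\label{th:coop}
There is a constant $K$, depending only on the differences between $T,R,P$ and $S$, with the following property. In regimes I and II, for every $m$, the path of every stable profile has mutual cooperation in all but at most $K/(1-\delta)$ rounds.
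\end{theorem}

The fraction of cooperative rounds therefore tends to one as $m$ grows. The theorem excludes sustained defection. It also excludes sustained one-sided exploitation, including arrangements that the exploited player would prefer to mutual defection.

To say how long the game has to be, we combine $\lambda$ and $\delta$ into one number,
\be\label{eq:d}
d=\frac{1-(1-\delta)\sigma}{\delta+(1-\delta)\sigma},\qquad \sigma=\frac1n\sum_{k=0}^{n-1}\phi^k .
\ee
If $\lambda>1/2$ then $d=\delta$. In general $0.4\,(1-\delta)\le 1-d\le1-\delta$ (see appendix). Let $g=\min\{T-R,P-S\}$ and
\be\label{eq:mstar}
m^*=\frac{d}{1-d}\;\frac{g\,(R-S)}{(R-P)(T-S)} .
\ee

\begin{theorem}\label{th:crit}
The following statements hold in regimes I and II.
\begin{itemize}
\item[(a)] If $m<m^*$, every stable profile has mutual defection in every round.
\item[(b)] Suppose that $P-S\le T-R$. There is a constant $K'$, depending only on the payoff differences, such that for $m\ge m^*+K'$ the path of every stable profile has the following form. One player exploits the other in a number of rounds that differs from $m^*(R-P)/(R-S)$ by at most $K'$. Of the remaining rounds, all but at most $K'$ are rounds of mutual cooperation.
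\end{itemize}
\end{theorem}

Part (b) shows that the order $1/(1-\delta)$ in Theorem \ref{th:coop} cannot be improved. It also gives a phase diagram. Let $\delta\to1$ within either regime, with fixed payoff differences satisfying $P-S\le T-R$, and let $m/m^*\to\theta$. The fraction of rounds with mutual cooperation then tends to
\be
0\quad(\theta<1),\qquad\qquad 1-\frac1\theta\,\frac{R-P}{R-S}\quad(\theta>1).
\ee
The transition is discontinuous. Just above it mutual defection has disappeared, but one player takes nearly all of the gain. The inequality between the players fades as the game becomes longer. For the payoffs $T=5$, $R=3$, $P=1$, $S=0.1$ of \cite{galla} and $\lambda=1$ one has $m^*\approx0.266\,\delta/(1-\delta)$.

The intuition is as follows. Since $\delta<1$, a strategy in use has an advantage over its rivals, and the advantage grows with the payoff it earns. The barrier against abandoning it turns out to be proportional to the player's {\em margin}: her payoff, less $d$ times the payoff of her best reply. A profile lasts until the player with the smaller margin changes her strategy. For two ALLD players the margin is $(1-d)mP$. For two players who cooperate until the first defection it is $(1-d)mR-d(T-R)$. The temptation to defect in the last round, which drives backward induction, thus costs a bounded amount. The advantage of cooperation grows with $m$.

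A long lifetime is not enough, because cooperation must also be reachable. Here the size of the strategy space helps. One player drifts to a strategy that behaves as before but could be exploited. The other starts to exploit it, with a strategy that would cooperate after a certain signal. The victim now has a small margin, and she is the next to move. She gives the signal, and cooperation begins. Drift at unreached histories \cite{noldeke,vanveelen} and secret handshakes \cite{robson} are familiar from evolutionary theory. The main task in the proof is to show that such a route is cheap enough from every profile, including very unequal ones.

Noise is needed for all of this. If the players average over infinitely many matches between updates, learning is deterministic, and at large $\beta$ it stays near ALLD forever if it starts there (see appendix). The contrast between deterministic and stochastic learning seen numerically in \cite{galla} therefore has a rigorous counterpart on the full strategy space. The mechanism differs from the amplified oscillations studied there, since it rests on rare transitions and on $\delta<1$.

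In summary, in regimes I and II and at strong selection, any discounting of foregone payoffs is enough to overturn backward induction in a sufficiently long game. The results concern the long run. The limit $\beta\to\infty$ is taken at fixed $m$, and the waiting times are exponential in $\beta$. We have not treated $\delta=1$, finite batches of more than one match, or $\lambda<1$ without a large background payoff. In the last case our reduction to transitions between single profiles does not apply, and the outcome remains open.

\appendix
\section*{Appendix}

\subsection{Margins and a comparison principle}

For a profile $z$ and a player $i\in\{A,B\}$, let $U_i(z)$ be her total payoff, and let $U_i^*(z)$ be the payoff of a best reply to her opponent's strategy. Define
\be
M_i(z)=U_i(z)-d\,U_i^*(z),\qquad H(z)=\min\{M_A(z),M_B(z)\}.
\ee
We have $mP\le U_i^*\le mT$. Also $M_i\le(1-d)U_i$, with equality if $i$ plays a best reply. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and we put
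\be
\kappa=n[\delta+(1-\delta)\sigma],\qquad \Gamma=\sum_{k=0}^{n-1}(2\phi^k-1),\qquad h=(1-\delta)S .
\ee
Then $1\le\Gamma\le n$, $\kappa d\le n$ and $\kappa(1-d)=(1-\delta)\Gamma$.

The inequality between arithmetic and geometric means gives $\sigma\ge\phi^{(n-1)/2}\ge2^{-1/2}$. Therefore $0.4\le2\sigma-1\le\delta+(1-\delta)\sigma\le1$, which proves the bounds on $1-d$ stated after Eq.~(\ref{eq:d}). In regime I all margins are positive, because
\[
\kappa M_i/m\ge\kappa(S-dT)=h\Gamma-\kappa d\Delta\ge h-n\Delta>0 .
\]

A {\em step} $z\to z'$ is a revision of strategy by one player. In regime II we also allow both players to revise at once. A revising player may pick her old strategy again. Her {\em shortfall} $\ell_i$ is $U_i^*(z)$ minus the payoff of her new strategy against the opponent's old one. We define
\be\label{eq:cost}
\text{cost}=\sum_{i\text{ revises}}\big[M_i(z)^++d\,\ell_i\big]+\sum_{i\text{ does not}}M_i(z)^-,\qquad
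\text{excess}=\text{cost}-H(z)^+\ge0 .
\ee
In particular, a step has zero excess if the player with the smaller margin moves to a best reply and the other margin is non-negative.

\begin{lemma}\label{lem:comp}
Assume regime I or II. If $z_0$ is stable and $z_0\to z_1\to\dots\to z_q$ are steps with total excess $E$, then
\[
H(z_0)^++E\ge H(z_q)^+ .
\]
\end{lemma}

The bookkeeping is that of Ellison's modified coradius \cite{ellison}. The attractions do not in general form a finite Markov chain, so we give a direct proof.

\medskip\noindent{\em Proof.} The attractions form a Feller chain. The rescaled attractions $a_s=\lambda Q_s$ approach the compact box $0\le a_s\le T$, and the choice probabilities are continuous in them. Every subsequential limit of the time-averaged laws is therefore a stationary law on this box. So for each $\beta$ there is a stationary process, indexed by all integers, in which $z_0$ is played with probability at least $\nu_\beta(z_0)/2$. We work with this process.

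Call $\max_s a_s-a_r$ the {\em price} of choosing $r$, and put $b=\beta/\lambda$. By Eq.~(\ref{eq:logit}) the probability of this choice is at most $e^{-b\cdot\text{price}}$. It is at least $e^{-b\cdot\text{price}}$ divided by the number of strategies.

Fix an integer $L\ge n$, large in regime I and equal to $1$ in regime II, and put $\varepsilon=\phi^L$. A time is {\em $z$-settled} if $z$ was played in each of the last $L$ matches, the current one included. Let $p(z)$ be the probability of this event. We prove three claims below. In them, ``const'' is positive and independent of $\beta$, and the constants in $O(\varepsilon)$ are independent of both $\beta$ and $L$.
\begin{itemize}
\item[(i)] Let $z\to z'$ be a step with $z'\neq z$. Given any $z$-settled past, $z'$ is played in the next $L$ matches with probability at least $\text{const}\cdot\exp\{-b[\kappa\,\text{cost}/m+O(\varepsilon)]\}$.
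\item[(ii)] Given any $z'$-settled past, the probability that the next settled time belongs to another profile, or does not exist, is at most $\text{const}\cdot\exp\{-b[\kappa H(z')^+/m-O(\varepsilon)]\}$.
\item[(iii)] The probability that a given time is not settled tends to zero as $\beta\to\infty$.
\end{itemize}

These claims imply the lemma. Call a $z'$-settled time an entry if the preceding settled time belongs to another profile. Call it an exit if the event in (ii) occurs. Each entry is followed by an exit, possibly at the same time, before the next entry. By stationarity an entry is thus no more likely than an exit. The event in (i) ends with an entry, so
\[
p(z)\le\text{const}\cdot p(z')\,\exp\big\{b\big[\kappa\,(\text{cost}-H(z')^+)/m+O(\varepsilon)\big]\big\}.
\]
This inequality is trivially true for $z'=z$ as well. Multiplying along the sequence gives
\[
p(z_0)\le\text{const}\cdot\exp\big\{b\big[\kappa\,(H(z_0)^++E-H(z_q)^+)/m+O(\varepsilon)\big]\big\}.
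\]
If the conclusion of the lemma failed, we could choose $L$ so that the exponent is negative. Then $p(z_0)\to0$, and by (iii) $z_0$ would not be stable.

\medskip\noindent{\em The claims in regime II.} Here $\kappa=1$, $d=\delta$ and $\varepsilon=0$, and every time is settled. After a match with profile $z$, the strategy that player $i$ has just used has attraction $U_i/m$. Each other strategy has $\delta/m$ times its payoff against the opponent's strategy. Payoffs are non-negative, so the largest attraction is $\max\{U_i,\delta U_i^*\}/m$.

Keeping the old strategy therefore has price $M_i^-/m$. A different strategy with shortfall $\ell_i$ has price $(M_i^++\delta\ell_i)/m$. If a revising player picks her old strategy, Eq.~(\ref{eq:cost}) can only overestimate the price, since then $M_i^-\le\delta\ell_i$. This proves (i). Every change of strategy has price at least $H^+/m$, which proves (ii).

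\medskip\noindent{\em The claims in regime I.} Let $f_s=\lambda\sum_{\tau\ge1}\phi^{\tau-1}\mathbf 1\{s_A(t-\tau)=s\}$ be the discounted frequency with which Alice has used $s$. These frequencies sum to one. Payoffs per round lie in $[S,S+\Delta]$, so Eq.~(\ref{eq:ewa}) gives
\be\label{eq:habit}
a_s=\delta S+hf_s+e_s,\qquad 0\le e_s\le\Delta .
\ee
The same holds for Bob. At an $(s,s')$-settled time we have $f_s\ge1-\varepsilon$.

Suppose that from such a time Alice plays $r\neq s$ in $k$ consecutive matches, while Bob keeps $s'$. With $u_s=U(s,s')/m$ and $u_r=U(r,s')/m$ we then have
\[
a_s=[\delta+(1-\delta)\phi^k]\,u_s+O(\varepsilon),\qquad a_r=[1-(1-\delta)\phi^k]\,u_r+O(\varepsilon).
\]
Summing over $k=0,\dots,n-1$ gives
\be\label{eq:switch}
\sum_{k=0}^{n-1}(a_s-a_r)=\kappa\,(u_s-d\,u_r)+O(\varepsilon).
\ee
For $k<n$ the frequency $f_s$ exceeds all others by at least $\gamma-2\varepsilon$. For $k\ge n$ the frequency $f_r$ exceeds all others by at least $\gamma$. Since $h\gamma>\Delta$, Eq.~(\ref{eq:habit}) shows for large $L$ that the largest attraction belongs to $s$ when $k<n$ and to $r$ when $k\ge n$. Bob's largest attraction belongs to $s'$ throughout. So Eq.~(\ref{eq:switch}) is the total price of playing $(r,s')$ in $L$ consecutive matches. Margins are positive, so the cost of the step is $m(u_s-du_r)$. This proves (i).

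For (ii) write $z'=(s,s')$, and call any choice other than $s$ by Alice, or other than $s'$ by Bob, a {\em mistake}. For an exit to occur, the next match must contain a mistake. Moreover one player must make $n$ mistakes before there are $L$ consecutive matches without any. Consider the sequence of matches up to the first in which a player, say Alice, makes her $n$th mistake. Its length is at most $2nL$, so the number of possible sequences does not depend on $\beta$. It suffices to show that each has total price at least $\kappa H(z')/m-O(\varepsilon)$.

If the sequence consists of $n$ consecutive plays of one profile $(r,s')$, this follows from Eq.~(\ref{eq:switch}), because $m(u_s-du_r)\ge M_A(z')$.

For the other sequences, note that a mistake by Alice multiplies $f_s$ by $\phi$, and that playing $s$ does not lower $f_s$. After $k$ mistakes we thus have $f_s\ge\phi^k-\varepsilon$. By Eq.~(\ref{eq:habit}) her next mistake has price at least $h(2\phi^k-1)-\Delta-O(\varepsilon)$. These bounds sum to $h\Gamma-n\Delta-O(\varepsilon)$. In addition, one of the following occurs.
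\begin{itemize}
\item Bob makes a mistake. His first has price at least $h-\Delta-O(\varepsilon)$.
\item After $k$ consecutive plays of some $r$, with $1\le k<n$, Alice plays $s$. At her next mistake $f_s\ge\phi^k+\lambda(1-\phi^k)-\varepsilon$. The bound for that mistake improves by at least $2h\lambda^2$.
\item After $k$ consecutive plays of some $r$, with $1\le k<n$, Alice plays a third strategy. Its frequency is at most $\varepsilon$. The bound for that mistake improves by $h(1-\phi^k)\ge h\lambda$.
\end{itemize}
Up to $O(\varepsilon)$, the total price is in each case at least
\[
h\Gamma+h\gamma-(n+1)\Delta\;\ge\;h\Gamma+n\Delta\;\ge\;(1-\delta)\Gamma T\;=\;\kappa(1-d)T\;\ge\;\kappa H(z')/m .
\]
This proves (ii).

For (iii), suppose that a player chooses $r$ at price $y$. In the next match $a_r$ exceeds each of her other rescaled attractions by at least $\lambda(S-\delta T)-\phi y\ge\lambda(h-\Delta)-y$. If she uses different strategies in two consecutive matches, one of the two choices therefore has price at least $\lambda(h-\Delta)/2>0$. The probability that this happens within $L$ matches tends to zero as $\beta\to\infty$. \qedbox

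\subsection{Unravelling and short games}

Backward induction gives a first bound on the margins of stable profiles.

\begin{lemma}\label{lem:unravel}
In regimes I and II every stable profile satisfies $H\ge(1-d)mP>0$.
\end{lemma}

\noindent{\em Proof.} Define the {\em horizon} of a strategy as the least $t\in\{0,\dots,m\}$ such that it defects at every history in all rounds after $t$. Against a strategy of horizon $t$ there is a best reply of horizon at most $(t-1)^+$. To obtain it, take any best reply and make it defect from round $t$ on.

Start from a stable profile $z_0$, and repeat the following for as long as $H<(1-d)mP$. If both margins are negative, which is possible only in regime II, both players move to such best replies. Otherwise the player with the smaller margin does so. Each of these steps has zero excess.

A player who has just moved alone has margin at least $(1-d)mP$. The next step, if there is one, is therefore made by her opponent alone. So the larger of the two horizons, while positive, falls with each joint step and with each pair of single steps. The procedure stops at the latest when both players use ALLD, where $H=(1-d)mP$. Lemma \ref{lem:comp} now gives the claim. \qedbox

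We next bound $H$ from above. Consider any path, and call the two players $i$ and $j$. Let $N_0$ be the number of rounds of mutual defection. Let $N_i$ be the number in which $i$ exploits $j$, and $N_j$ the number in which $j$ exploits $i$. Checking the four possible outcomes of a round gives the identity
\be\label{eq:frontier}
\frac{T-R}{\Delta}\,U_i+\frac{R-S}{\Delta}\,U_j=mR-(R-P)N_0-(2R-T-S)N_i\;\le\;mR .
\ee
The two weights on the left sum to one. Put
\be
\Lambda=\frac{d\,g}{1-d},\qquad J=mR-\frac{R-S}{\Delta}\Lambda=mP+(m-m^*)(R-P).
\ee

Suppose that the path of a profile contains some cooperation. Let $j$ be a player who cooperates in the last round in which anyone does. By defecting from that round on, $j$ would gain at least $g$. Hence
\be\label{eq:two}
M_i\le(1-d)U_i,\qquad M_j\le(1-d)(U_j-\Lambda).
\ee
Averaging these two bounds with the weights in Eq.~(\ref{eq:frontier}) gives
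\be\label{eq:upper}
\frac{H}{1-d}\le J-(R-P)N_0-(2R-T-S)N_i .
\ee

\noindent{\em Proof of Theorem \ref{th:crit}(a).} If $m<m^*$ then $J<mP$. By Eq.~(\ref{eq:upper}) and Lemma \ref{lem:unravel}, no profile whose path contains cooperation is stable. \qedbox

\subsection{Cooperation in long games}

From here on $O(1)$ denotes a quantity bounded in absolute value by a constant that depends only on the payoff differences.

\medskip\noindent{\em Proof of Theorem \ref{th:coop}.} We may assume $m\ge3$. Let $z_0=(s,s')$ be stable. Both of its margins are positive by Lemma \ref{lem:unravel}. Write $U_A(z_0)=mR-X$. We will show that $X\le O(1)/(1-d)$.

Call the first move of $s'$ Bob's {\em old opening}, and the other action his {\em new opening}. A strategy of Alice is {\em open} if it cooperates in rounds $2,\dots,m$ whenever Bob has used the new opening. Any strategy can be made open without changing its path against $s'$.

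To {\em play grim from round 3} means to cooperate in each round from the third on, unless the opponent has defected in an earlier one of these rounds. We use two further strategies.
\begin{itemize}
\item Bob's strategy $r'$ uses the new opening and defects in round 2. If Alice cooperated in round 2, it defects to the end. Otherwise it plays grim from round 3.
\item Alice's strategy $r$ defects in rounds 1 and 2, and plays grim from round 3.
\end{itemize}
Against an open strategy $r'$ earns at least $mT-\Delta$, so its shortfall is $O(1)$. Against $r'$, both $r$ and a best reply earn $mR+O(1)$.

We consider two routes $z_0\to z_1\to z_2\to z_3$. In both, $z_1$ consists of an open strategy and $s'$, the profile $z_2$ consists of an open strategy and $r'$, and $z_3=(r,r')$. At $z_2$ we have
\[
M_A=m(S-dR)+O(1),\qquad M_B=(1-d)mT+O(1).
\]
Thus $M_A\le M_B+O(1)$ and $M_B\ge-O(1)$, so the last step has excess $O(1)$. At $z_3$ both payoffs and both best-reply payoffs are $mR+O(1)$. Hence $H(z_3)=(1-d)mR+O(1)$. For either route Lemma \ref{lem:comp} gives
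\be\label{eq:route}
\text{cost}(z_0\to z_1)+\text{excess}(z_1\to z_2)\ge(1-d)mR-O(1).
\ee

{\em First route.} Alice moves to an open strategy that defects in every round against $s'$. Then $U_A(z_1)\ge mP\ge U_B(z_1)$. This step costs at most $U_A(z_0)-dmP$, and
\[
M_B(z_1)\le m(P-dT)+O(1)\le M_A(z_1)+O(1).
\]
If $M_A(z_1)\ge0$, Bob moves to $r'$ alone, with excess $O(1)$. If $M_A(z_1)<0$, we are in regime II. Bob then moves to $r'$ while Alice moves to an open best reply to $s'$. This joint step costs $M_B(z_1)^++O(1)=O(1)$. In both cases Eq.~(\ref{eq:route}) yields
\be\label{eq:xupper}
X\le dm(R-P)+O(1).
\ee

{\em Second route.} Alice moves to an open best reply to $s'$. This costs $M_A(z_0)$, and $M_A(z_1)\ge M_A(z_0)>0$. Bob then moves to $r'$, with excess $[M_B(z_1)-M_A(z_1)]^++O(1)$. So Eq.~(\ref{eq:route}) gives
\[
\max\{M_A(z_0),\,M_B(z_1)\}\ge(1-d)mR-O(1).
\]
Suppose first that the maximum is $M_A(z_0)$. Since $M_A(z_0)\le(1-d)(mR-X)$, we obtain $X\le O(1)/(1-d)$.

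Otherwise we use $M_B(z_1)=U_B(z_1)-dmT+O(1)$, and obtain
\[
U_B(z_1)-mR\ge dm(T-R)-O(1).
\]
Now $U_A(z_1)\ge mR-X$, so Eq.~(\ref{eq:frontier}) at $z_1$ gives $(T-R)X\ge(R-S)\,[U_B(z_1)-mR]$. It follows that
\be\label{eq:xlower}
X\ge dm(R-S)-O(1).
\ee
Because $P>S$, Eqs.~(\ref{eq:xupper}) and (\ref{eq:xlower}) together force $dm=O(1)$. Then Eq.~(\ref{eq:xupper}) gives $X\le O(1)$.

In all cases $X\le O(1)/(1-d)$, and the same argument applies to Bob. Hence $U_A(z_0)+U_B(z_0)\ge2mR-O(1)/(1-d)$. Each round without mutual cooperation lowers this sum by at least $\min\{2R-T-S,\,2(R-P)\}>0$. Since $1-d\ge0.4\,(1-\delta)$, the theorem follows. \qedbox

\subsection{The critical length}

An excess of order one corresponds to about $1/(1-d)$ rounds. To locate the transition we therefore need a route with no excess at all.

\medskip\noindent{\em Proof of Theorem \ref{th:crit}(b).} Here $g=P-S$, and $T+S-2P\ge R-P>0$. Put
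\[
V=R+\frac{(T-R)(R-P)}{R-S}<T .
\]
By Eq.~(\ref{eq:frontier}), if one player earns at least $mP$ then the other earns at most $mV$.

Fix $d_0<1$, depending only on the payoff differences, with $d_0(T-P)>V-P$. If $d<d_0$ then $\delta<d_0$ and $m^*=O(1)$, and the claim follows from Theorem \ref{th:coop}. So let $d\ge d_0$ and $m\ge m^*+K'$, where $K'$ will be chosen large. None of the $O(1)$ terms below depends on $K'$.

Let $z_0=(s,s')$ be stable, so that both margins are positive. Name the players so that $M_A(z_0)\le M_B(z_0)$.

\medskip{\em First step.} Let $\omega$ be the path of a best reply to $s'$. Alice moves to the open strategy that follows $\omega$ as long as play agrees with it, and defects at all other histories not covered by openness. This is a best reply, so the step has zero excess. At the new profile $z_1$,
\[
M_A\ge(1-d)mP,\qquad U_B\le mV,\qquad U_B^*\ge mT-\Delta .
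\]
By the choice of $d_0$, for large $m$ we have $M_B\le mV-d(mT-\Delta)\le(1-d)mP\le M_A$.

We claim that it is a best reply for Bob to use the new opening and then defect. This earns at least $mT-\Delta$, and it is clearly optimal given the new opening. With the old opening he earns at most $mV$ if he follows $\omega$ to the end. If he first leaves $\omega$ in round $t$, he earns at most
\[
\min\{\,tT+(m-t)P,\;\;mV+(m-t+1)\Delta\,\}.
\]
The first expression is below $mT-\Delta$ unless $m-t=O(1)$. In that case the second is below $mT-\Delta$ for large $m$. This proves the claim.

\medskip{\em The target path.} Put $k=\lfloor\Lambda/\Delta\rfloor$ and $\rho=\lceil\Delta/(T+S-2P)\rceil$. Writing Alice's action first, let $\omega^*$ consist of
\begin{enumerate}
\item one round in which Alice uses the opposite of her first move in $\omega$, and Bob uses the new opening;
\item $k$ rounds of $(C,D)$;
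\item $m-1-k-2\rho$ rounds of $(C,C)$;
\item $\rho$ repetitions of the pair $(C,D),(D,C)$.
\end{enumerate}
There are enough rounds for large $K'$, since $\Lambda/\Delta=m^*(R-P)/(R-S)\le m^*$. The payoffs along this path are
\be\label{eq:target}
U_A(\omega^*)=J+O(1),\qquad U_B(\omega^*)=J+\Lambda+O(1).
\ee
Since $J-mP\ge K'(R-P)$, we may assume $U_A(\omega^*)\ge mP+2\Delta$.

Suppose that a player's opponent follows $\omega^*$, and defects to the end after any departure from it. Call the sum of her payoffs along $\omega^*$ after round $t$, less $P$ for each of these rounds, her {\em surplus} after $t$. If she first departs in round $t$, her net gain is at most her gain in that round minus this surplus.

For $t\le m-2\rho$ both surpluses are at least $\Delta$, so no departure pays. Indeed, the last block contributes $\rho(T+S-2P)\ge\Delta$ to each player. The rounds $(C,C)$ add to both surpluses, and the rounds $(C,D)$ add to Bob's. For $t\le k+1$, Alice's surplus is at least $U_A(\omega^*)-mP-\Delta\ge\Delta$.

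It remains to consider the last block. In a round $(C,D)$ Alice would gain $P-S$, but her surplus is at least $T-P\ge P-S$. Bob would lose $T-R$, and his surplus is at least $-(P-S)\ge-(T-R)$. So neither profits. In a round $(D,C)$ both surpluses are non-negative. Alice would lose by departing, and Bob would gain at most $P-S$.

Thus Alice cannot gain by leaving $\omega^*$, and Bob can gain at most $P-S$.

\medskip{\em Second and third steps.} Bob moves to the strategy that follows $\omega^*$ as long as play agrees with it, and defects otherwise. Against Alice's current strategy it uses the new opening and then defects. It is therefore a best reply, and the step has zero excess. At the resulting profile $z_2$ Bob exploits Alice from round 2 on, so
\[
M_A\le(1-d)U_A\le(1-d)U_B=M_B .
\]
Alice now moves to the strategy that follows $\omega^*$ as long as play agrees with it, and defects otherwise. We have just seen that this is a best reply, so this step too has zero excess.

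At the final profile $z_3$ we have $M_A=(1-d)U_A(\omega^*)$ and $M_B\ge(1-d)[U_B(\omega^*)-\Lambda]$. Lemma \ref{lem:comp} and Eq.~(\ref{eq:target}) give
\be\label{eq:lower}
\frac{H(z_0)}{1-d}\ge J-O(1).
\ee

{\em Conclusion.} For large $K'$ the right-hand side of Eq.~(\ref{eq:lower}) exceeds $mP$. A profile with defection throughout has $H\le(1-d)mP$, so the path of $z_0$ contains cooperation. Label the players $i$ and $j$ as in Eq.~(\ref{eq:two}). Comparing Eqs.~(\ref{eq:upper}) and (\ref{eq:lower}) gives $N_0+N_i=O(1)$. Eqs.~(\ref{eq:two}) and (\ref{eq:lower}) then give
\[
mR-N_j(R-S)\ge J-O(1),\qquad mR+N_j(T-R)-\Lambda\ge J-O(1).
\]
The first inequality says that $N_j\le\Lambda/\Delta+O(1)$, and the second that $N_j\ge\Lambda/\Delta-O(1)$. Since $\Lambda/\Delta=m^*(R-P)/(R-S)$, the proof is complete once $K'$ exceeds these error terms. \qedbox

\subsection{Deterministic learning}

In the limit of infinite batches \cite{galla}, Eq.~(\ref{eq:ewa}) is replaced by
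\be
Q_s(t+1)=(1-\lambda)Q_s(t)+[\delta+(1-\delta)x_s(t)]\sum_{s'}\frac{U(s,s')}{m}\,y_{s'}(t),
\ee
where $y$ is Bob's mixed strategy. Suppose that, for both players, the attraction of ALLD exceeds all others by at least $(1-\delta)P/(2\lambda)$. Both then play ALLD with probability $1-o(1)$ as $\beta\to\infty$, uniformly over such states. So ALLD is reinforced by $P-o(1)$, and every other strategy by at most $\delta P+o(1)$. After the update the lead of ALLD is at least
\[
(1-\lambda)\frac{(1-\delta)P}{2\lambda}+(1-\delta)P-o(1),
\]
which exceeds $(1-\delta)P/(2\lambda)$ for large $\beta$. Hence for every $m$, and all sufficiently large $\beta$, deterministic learning never leaves this set of defecting states.

\end{document}
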